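# Kernel Autocovariance Operators of Mixing Processes: Limits of Variance Reduction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Error bounds for empirical kernel autocovariance operators treat dependence as a cost. Dependence can also reduce the error, and we ask by how much, given the sum $M$ of the strong mixing coefficients. We prove a nonasymptotic, dimension-free lower bound on the variance of mixing sums with nonnegative inner products, and we show that its exponents are optimal. For every bounded kernel, it bounds the rescaled error of the empirical covariance operator from below by the *kernel PCA* reconstruction error with $O(M)$ components. This is sharp for every spectrum. For Matérn kernels and a class of translation-invariant kernels, we determine the smallest limiting covariance that a process with a given $M$ can have at lag zero.

## 1. Introduction

Kernel autocovariance operators underlie many nonparametric methods for time series. Mollenhauer et al. (2022) study their empirical estimates under strong mixing, and two covariance operators appear in that analysis. The operator $\Gamma_\eta$ describes a single summand, and hence the error for independent pairs. The operator $T_\eta$ describes the limiting error along a trajectory and determines the limit set $K_\eta$ in the law of the iterated logarithm. The authors bound $T_\eta$ and $K_\eta$ from above by the sum of the mixing coefficients. Other work on dependent kernel averages also concerns upper bounds (Blanchard and Zadorozhnyi, 2019; Chérief-Abdellatif and Alquier, 2022; Mirzaei et al., 2025).

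Negatively dependent samples, however, can outperform independent ones (Craiu and Meng, 2005; Gnewuch et al., 2019). We therefore ask: *how much smaller than $\Gamma_\eta$ can $T_\eta$ be, given the sum of the mixing coefficients?*

The closest results are lower bounds for arbitrary sets of $n$ points: the bound of Welch (1974), the Cassels–Montgomery lemma (Montgomery, 1994) and the bound of Bakhvalov (1959) for randomized quadrature. At the scale $n^{-1/2}$ they become trivial as $n\to\infty$, so they say nothing about $T_\eta$. Nor can they simply be applied block by block, because the errors of different blocks may cancel.

In the theory of mixing processes, Bradley (1981) gives conditions for a positive limiting variance, and Bradley (1994, 2000) studies the tightness of strongly mixing sums. The explicit comparisons with the independent variance that we know of require a maximal correlation below one (Bradley, 1992; Peligrad, 2012). Strong mixing does not provide this.

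Our contributions are the following.

1. A Welch bound in which the sample size is replaced by the sum of the mixing coefficients, with optimal exponents (Theorem 4 and Proposition 7). To our knowledge, it is new even for nonnegative real random variables.
2. A lower bound for every bounded kernel in terms of kernel PCA, which is sharp for every spectrum (Theorem 8).
3. Matching bounds for the smallest possible
   - trace of $T_0$ for translation-invariant kernels (Theorem 9), and
   - trace of $T_0$ and radius of $K_0$ for Matérn kernels (Theorem 10).

Section 2 fixes the setting and Section 3 proves the variance inequality. Sections 4 and 5 contain the applications, and Section 6 concludes. The longer constructions are in Appendix A.

## 2. Preliminaries

### 2.1 Setting and Notation

Let $(X_t)_{t\in\mathbb Z}$ be a stationary process on a Polish space $E$. Its strong mixing coefficients are
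$$\alpha(t)=\sup\{|\mathbb P(A\cap B)-\mathbb P(A)\mathbb P(B)| : A\in\sigma(X_s,s\le0),\ B\in\sigma(X_s,s\ge t)\}.$$
Let $k$ be a measurable kernel with separable reproducing kernel Hilbert space $\mathscr H$ and feature map $\varphi$.

**Assumption 1.** We have $c:=\sup_x k(x,x)<\infty$ and $M:=1+\sum_{t\ge1}\alpha(t)<\infty$.

We use the uncentered operators
$$C(\eta)=\mathbb E[\varphi(X_\eta)\otimes\varphi(X_0)],\qquad C_n(\eta)=\frac1n\sum_{t=1}^n\varphi(X_{t+\eta})\otimes\varphi(X_t),$$
and write $\|\cdot\|_2$ for the Hilbert–Schmidt norm. With $\xi_t=\varphi(X_{t+\eta})\otimes\varphi(X_t)-C(\eta)$, set
$$\Gamma_\eta=\mathbb E[\xi_0\otimes\xi_0],\qquad T_\eta=\sum_{t\in\mathbb Z}\mathbb E[\xi_0\otimes\xi_t].$$
The analogue of $M$ for $(\xi_t)$ is at most $M_\eta:=M+\eta/4$.

The limit set $K_\eta$ is the image of the unit ball under $T_\eta^{1/2}$, so its radius is $\|T_\eta\|^{1/2}$. The proof of Mollenhauer et al. (2022, Appendix A.1) bounds this radius by a multiple of $c\sqrt{M_\eta}$.

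### 2.2 Two Tools

**Lemma 2 (Dehling and Philipp, 1982, Lemma 2.2).** *Let $F,G$ be bounded random elements of a separable Hilbert space whose $\sigma$-fields have strong mixing coefficient $\alpha$. Then*
$$|\mathbb E\langle F,G\rangle-\langle\mathbb EF,\mathbb EG\rangle|\le10\,\alpha\,\|F\|_\infty\|G\|_\infty .$$

Applying this to $\xi_0$ and $B\xi_t$ with $\|B\|\le1$ shows that the series for $T_\eta$ converges absolutely in trace norm. Hence
$$\operatorname{Tr}T_\eta=\lim_{n\to\infty}n\,\mathbb E\|C_n(\eta)-C(\eta)\|_2^2.$$

The second tool is a standard renewal construction that turns randomized quadrature rules into a stationary process. For an integer $L\ge2$, let $\ell$ have the law $\mathbb P(\ell=l)=L^{-1}(1-1/L)^{l-L}$, $l\ge L$. It satisfies $\mathbb E\ell^2\le3L\,\mathbb E\ell$.

**Lemma 3 (Renewal construction).** *For each $l\ge L$, let $Y_{l,1},\dots,Y_{l,l}$ be random points of $E$. Suppose that $\sum_i\varphi(Y_{l,i})\otimes\varphi(Y_{l,i})$ has mean $lC$, for a fixed operator $C$, and covariance operator $\Sigma_l$. Then there is a stationary process with*
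$$C(0)=C,\qquad T_0=\mathbb E\Sigma_\ell/\mathbb E\ell,\qquad M\le\kappa L,$$
*where $\kappa$ is an absolute constant. If all $Y_{l,i}$ have law $\pi$, then so does $X_0$.*

The proof is in Appendix A.1.

## 3. A Welch Bound for Mixing Processes

### 3.1 The Variance Inequality

Call a subset of a separable Hilbert space *acute* if any two of its elements have a nonnegative inner product. For a stationary, square-integrable sequence $(h_t)$ with values in an acute set, write
$$\mu=\mathbb Eh_0,\quad m=\|\mu\|,\quad V=\mathbb E\|h_0\|^2,\quad v_n=\frac1n\,\mathbb E\Big\|\sum_{t=1}^n(h_t-\mu)\Big\|^2.$$
Independent summands give $v_n=V-m^2$. Welch's argument discards the off-diagonal inner products and gives $v_n\ge V-nm^2$. The following bounds hold uniformly in $n$.

**Theorem 4 (Variance lower bound).** *Suppose that the mixing coefficients of $(h_t)$ satisfy $1+\sum_{t\ge1}\alpha(t)\le M$. Then, for every $n\geq1$,*
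$$v_n\ge V-200\,(MV^2m^2)^{1/3}.\tag{1}$$
*If moreover $\|h_0\|\le b$ almost surely, then*
$$v_n\ge V-2200\,b\,m\sqrt M.\tag{2}$$

In particular, with $\kappa_0=400^3$,
$$v_n\ge V/2\quad\text{whenever}\quad V\ge\kappa_0Mm^2.\tag{3}$$

Acuteness cannot be dropped, since the differences of an i.i.d. sequence have $m=0$ and $v_n\to0$. A termwise use of acuteness and Lemma 2 only gives
$$v_n\ge V-m^2-2\sum_{t\geq1}\min\{m^2,10b^2\alpha(t)\}.$$
This can be negative with $M\le2$, however small $m/b$ is: take $\alpha(t)=m^2/b^2$ for $t\le b^2/m^2$ and zero afterwards.

The proof borrows the Whitney decomposition and the Calderón–Zygmund stopping argument from harmonic analysis (Stein, 1970). We truncate block sums so that Lemma 2 applies. The main point is that large blocks add more to the second moment than their truncation removes from the squared mean.

**Proof.** Let $N$ be the power of two with $n\le N<2n$, and replace $h_t$ by $0$ for $n<t\le N$. For a dyadic interval $I\subseteq\{1,\dots,N\}$, put $S_I=\sum_{t\in I}h_t$ and $n_I=|I\cap[1,n]|$. Let $S$ be the full sum. Fix $\theta>0$ and a power of two $u\ge1$. Call $I$ *heavy* if $\|S_I\|>\theta|I|$, and *light* otherwise.

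*Step 1: Decomposition.* Two dyadic intervals of equal length are *partners* if they are neither equal nor adjacent, but their parents are adjacent. Every interval $I$ has at most three partners, each separated from it by at least $|I|$ points.

The boxes $I\times I'$ of ordered pairs of partners partition $\{(s,t):|s-t|\ge2\}$. Indeed, the box containing $(s,t)$ is found at the largest scale at which the intervals containing $s$ and $t$ are neither equal nor adjacent.

Let $\mathcal W$ be the set of ordered pairs of partners of length at least $u$. Define
$$G=\sum_{(I,I')\in\mathcal W}\langle S_I,S_{I'}\rangle\,\mathbf 1\{I,I'\text{ light}\},\qquad Z=\|S\|^2-G.$$
Thus $Z$ is the sum of the nonnegative terms $\langle h_s,h_t\rangle$ not counted in $G$. In particular,
$$Z\ge\Delta:=\sum_t\|h_t\|^2.$$

*Step 2: Contribution of heavy intervals.* Let $\mathcal J$ be the family of maximal heavy intervals of length at least $u$. These intervals are disjoint. Put $Q=\sum_{J\in\mathcal J}\|S_J\|^2$. We claim that the part $Z_J$ of $Z$ coming from $J\times J$ satisfies
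$$Z_J\ge\|S_J\|^2/8,\qquad J\in\mathcal J.\tag{4}$$

A box that meets $J\times J$ is contained in it. If $|J|\le2$, there is no such box and (4) is clear. Otherwise, one of the four quarters of $J$ is heavy by the triangle inequality. The quarters numbered $(1,3)$, $(1,4)$ and $(2,4)$ are partners, so the heavy quarter has a partner inside $J$. Hence two boxes of area $|J|^2/16$ each are not counted in $G$.

Every counted box contributes at most $\theta^2$ times its area. The part of $G$ coming from $J\times J$ is therefore at most $\frac78\theta^2|J|^2\le\frac78\|S_J\|^2$. This proves (4), and so
$$Z\ge\max\{\Delta,\,Q/8\}.\tag{5}$$

If $\|h_t\|\le b$ and $u\ge16b^2/\theta^2$, then $\sum_{t\in J}\|h_t\|^2\le b^2|J|\le\|S_J\|^2/16$ for all $J\in\mathcal J$. In this case (4) gives
$$Z\ge\Delta+Q/16.\tag{6}$$

*Step 3: Contribution of light intervals.* Let $\beta_I=\mathbb E[S_I\mathbf 1\{I\text{ heavy}\}]$. Acuteness, applied to independent copies, gives $\langle\beta_I,\beta_{I'}\rangle\ge0$ and $\langle h_t,\mu\rangle\ge0$. By Lemma 2, the term of $G$ indexed by $(I,I')$ has expectation at least
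$$\begin{aligned}&\langle n_I\mu-\beta_I,\,n_{I'}\mu-\beta_{I'}\rangle-10\theta^2|I|^2\alpha(|I|)\\&\qquad\ge n_In_{I'}m^2-|I|\langle\beta_I+\beta_{I'},\mu\rangle-10\theta^2|I|^2\alpha(|I|).\end{aligned}$$
We sum the three terms over $\mathcal W$.

- If $(s,t)$ lies in no box of $\mathcal W$, then $s$ and $t$ lie in equal or adjacent dyadic intervals of length $u$. Hence $\sum_{\mathcal W}n_In_{I'}\ge n^2-3un$.
- Each interval occurs in at most six ordered pairs. Each heavy interval of length at least $u$ lies in some $J\in\mathcal J$, and
$$\sum_{I\subseteq J}|I|\langle S_I,\mu\rangle\le2|J|\langle S_J,\mu\rangle\le\frac{2m}{\theta}\|S_J\|^2.$$
The second terms therefore subtract at most $12(m/\theta)\mathbb EQ$.
- There are at most $3N/2^j$ ordered pairs of length $2^j$, and $\sum_j2^j\alpha(2^j)\le2M$ by monotonicity. The third terms therefore subtract at most $120n\theta^2M$.

Since $nv_n=\mathbb EZ+\mathbb EG-n^2m^2$, we obtain
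$$nv_n\ge\mathbb EZ-\frac{12m}{\theta}\,\mathbb EQ-3unm^2-120n\theta^2M.\tag{7}$$

*Step 4: Choice of parameters.* If $m=0$, both claims follow by letting $\theta\to0$. Assume $m>0$.

For (1), put $x=(Mm^2/V)^{1/3}$ and $\varepsilon=130x$. We may assume $\varepsilon\le1$, since (1) is trivial otherwise. Take $u=1$ and $\theta=96m/\varepsilon$. Then (5) and (7) give
$$v_n\ge(1-\varepsilon)V-(3+120\cdot96^2)\frac{Mm^2}{\varepsilon^2}\ge V-130xV-70xV.$$

For (2), we may assume $b>2200m\sqrt M$, since $V\le b^2$. Take $\theta^2=18bm/\sqrt M$, so that $192m\le\theta\le b$. Choose $u\in[16b^2/\theta^2,32b^2/\theta^2)$. Then (6) and (7) give
$$v_n\ge V-\frac{96b^2m^2}{\theta^2}-120\theta^2M\ge V-2200\,bm\sqrt M.\qquad\blacksquare$$

### 3.2 Application to Autocovariance Operators

The inner product of $\varphi(y)\otimes\varphi(x)$ and $\varphi(y')\otimes\varphi(x')$ is $k(y,y')k(x,x')$. At lag zero this is a square, so acuteness holds for every kernel, including centered ones. Since $\operatorname{Tr}\Gamma_\eta=V-m^2$, inequality (2) gives the following.

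**Corollary 5 (Comparison with independent sampling).** *Let $\eta=0$, or let $k\ge0$ and let $\eta$ be arbitrary. Then, for every $n$,*
$$n\,\mathbb E\|C_n(\eta)-C(\eta)\|_2^2\ \ge\ \operatorname{Tr}\Gamma_\eta-2200\,c\,\sqrt{M_\eta}\,\|C(\eta)\|_2 .$$
*The same lower bound holds for $\operatorname{Tr}T_\eta$.*

**Example 6 (Gaussian kernel).** Let $k(x,y)=e^{-|x-y|^2/2}$ on $\mathbb R^d$, and let $X_0$ be standard normal. The Cauchy–Schwarz inequality gives $\|C(\eta)\|_2^2\le\|C(0)\|_2^2=5^{-d/2}$. To remove a fixed fraction of the mean squared error, at any sample size, a process therefore needs $M_\eta$ of order at least $5^{d/2}$.

**Proposition 7 (Optimality of the exponents).** *For $h_t=\varphi(X_t)\otimes\varphi(X_t)$, each of the following occurs with $Mm^2/V$ arbitrarily small:*

*(a) $\operatorname{Tr}T_0\le V-(MV^2m^2)^{1/3}$;*

*(b) $k(x,x)=1$ for all $x$, and $\operatorname{Tr}T_0\le V-\frac19m\sqrt M$.*

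Thus neither (1) nor (2) can be improved beyond its constant. The proof is in Appendix A.2.

## 4. A Lower Bound by the Kernel PCA Error

Corollary 5 is informative when $M$ is small compared with the effective dimension $V/m^2$. For larger $M$, we first flatten the top of the spectrum. Let $\lambda_1\ge\lambda_2\ge\dots$ be the eigenvalues of $C(0)$. Then $R_r=\sum_{j>r}\lambda_j$ is the reconstruction error of kernel PCA with $r$ components.

**Theorem 8 (Spectral lower bound).**

*(a) For all $n,r\ge1$,*
$$n\,\mathbb E\|C_n(0)-C(0)\|_2^2\ge\big(1-200(M/r)^{1/3}\big)R_r^2.$$
*In particular, $\operatorname{Tr}T_0\ge\frac12R_{\lceil\kappa_0M\rceil}^2$.*

*(b) For every nonincreasing summable sequence $\lambda_j\ge0$ and every $r\geq1$, there are a bounded kernel and a stationary process such that $C(0)$ has these eigenvalues, $M\le2\kappa r$, and $\operatorname{Tr}T_0\le6R_r^2$.*

**Proof.** (a) We may assume that the right-hand side is positive. Let $F(\gamma)=\sum_j\min(\lambda_j,\gamma)$. The continuous function $F(\gamma)/\gamma$ exceeds $r$ near zero and vanishes at infinity, so we can choose $\gamma$ with $F(\gamma)=r\gamma$. Then $\lambda_{r+1}<\gamma$, and hence $F(\gamma)\ge R_r$.

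Let $B$ be the contraction that multiplies the $j$th eigenvector by $\min(1,\sqrt{\gamma/\lambda_j})$. The sequence $h_t=B\varphi(X_t)\otimes B\varphi(X_t)$ takes values in an acute set, and
$$V\ge\big(\mathbb E\|B\varphi(X_0)\|^2\big)^2=F(\gamma)^2,\qquad m^2=\sum_j\min(\lambda_j,\gamma)^2\le F(\gamma)^2/r.$$
The claim follows from (1), because $\|BAB\|_2\le\|A\|_2$ for every $A$.

(b) Let $E$ be the sphere of squared radius $\sum_j\lambda_j$ in the sequence space $\ell^2$, with the linear kernel. Put $C=\sum_j\lambda_je_j\otimes e_j$. Draw independent indices $J_1,\dots,J_r>r$ with probabilities $\lambda_j/R_r$, and set
$$A=\sum_{j\le r}\lambda_je_j\otimes e_j+\frac{R_r}{r}\sum_{i=1}^re_{J_i}\otimes e_{J_i},$$
omitting the second sum if $R_r=0$. Then $A$ has rank at most $2r$, trace $\operatorname{Tr}C$ and mean $C$. Moreover, $\mathbb E\|A-C\|_2^2\le R_r^2/r$.

Let $l\ge2r$. By the Schur–Horn theorem (Horn, 1954), some positive semidefinite $l\times l$ matrix has the nonzero eigenvalues of $lA$ and constant diagonal $\operatorname{Tr}C$. It is the Gram matrix of vectors $Y_{l,i}\in E$, and after an isometry $\sum_iY_{l,i}\otimes Y_{l,i}=lA$. Lemma 3 with $L=2r$ gives $\operatorname{Tr}T_0\le3LR_r^2/r=6R_r^2$. $\blacksquare$

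## 5. Minimal Limiting Covariance for a Fixed Kernel

We now fix the kernel and the marginal law, and optimize over the dependence alone. Let $\mathcal P(\tau)$ be the class of stationary processes on $E$ with uniform marginal law and $M\le\tau$. Constants in $\lesssim$ and $\asymp$ depend only on the kernel and the dimension.

### 5.1 Translation-Invariant Kernels

Let $E=\mathbb R^d/\mathbb Z^d$ and $e_j(x)=e^{2\pi\mathrm i\,j\cdot x}$. Suppose that
$$k(x,y)^2=\sum_{j\in\mathbb Z^d}w_je_j(x-y),\qquad w_j\asymp w(|j|),$$
for a nonincreasing function $w$. The numbers $w_j$, $j\ne0$, are the eigenvalues of $\Gamma_0$. Write $W(\rho)=\sum_{|j|\ge\rho}w_j$.

**Theorem 9 (Translation-invariant kernels).** *There are $\kappa_1,\kappa_2>0$, depending only on $d$, such that for all sufficiently large $\tau$,*
$$W(\kappa_1\tau^{1/d})\ \lesssim\ \inf_{\mathcal P(\tau)}\operatorname{Tr}T_0\ \lesssim\ W(\kappa_2\tau^{1/d}).$$

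The best dependence structure thus has the effect of deleting a number of leading eigenvalues of $\Gamma_0$ proportional to $\tau$. For the periodized Gaussian kernel, the infimum is $\exp(-\Theta(\tau^{2/d}))$.

**Proof.** For $j\ne0$, let $s_j=\lim_n n^{-1}\mathbb E|\sum_{t=1}^ne_j(X_t)|^2$. By dominated convergence, $\operatorname{Tr}T_0=\sum_{j\ne0}w_js_j$.

As in the Cassels–Montgomery lemma, consider the Fejér kernel with Fourier coefficients $\prod_i(1-|j_i|/q)_+$. It is pointwise nonnegative, and its feature map has $V=q^d$ and $m=1$. By (3),
$$\sum_{0<|j|_\infty<q}s_j\ge q^d/2\qquad\text{if }q^d\ge\kappa_0\tau.$$
For a suitable $\kappa_1$, it follows that $\sum_{0<|j|\le\rho}s_j\gtrsim\#\{j:|j|\le\rho\}$ whenever $\rho\ge\kappa_1\tau^{1/d}$. The level sets of $w(|j|)$ are balls, so for every $y>0$,
$$\sum_{j\ne0:\ w(|j|)>y}s_j\ \gtrsim\ \#\{j:|j|\ge\kappa_1\tau^{1/d},\ w(|j|)>y\}.$$
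Integration over $y$ gives the lower bound.

For the upper bound we use randomly shifted lattice rules (Cranley and Patterson, 1976). For $l\ge L:=\lfloor\tau/\kappa\rfloor$, put $q=\lfloor l^{1/d}\rfloor$ and $z=(1,q,\dots,q^{d-1})$. Let $Y_{l,i}=U+iz/l$ with $U$ uniform. Then
$$\operatorname{Tr}\Sigma_l=l^2\sum_{j\in\Lambda\setminus\{0\}}w_j,\qquad\Lambda=\{j:j\cdot z\equiv0\bmod l\}.$$
If $0<|j|_\infty<q$, then $0<|j\cdot z|<l$. Hence distinct points of $\Lambda$ are at distance at least $q$.

To each $j\in\Lambda\setminus\{0\}$, attach the open ball of radius $q/4$ centered at $(1-q/(4|j|))j$. These balls are disjoint. Each contains $\gtrsim l$ integer points $i$, all satisfying $q/2\le|i|\le|j|$. Therefore $\operatorname{Tr}\Sigma_l\lesssim l\,W(q/2)$, and Lemma 3 completes the proof. $\blacksquare$

### 5.2 Matérn Kernels

Let $E=[0,1]^d$, and suppose that $\mathscr H$ equals the Sobolev space $H^s(E)$, $s>d/2$, with an equivalent norm. Matérn kernels have this property.

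**Theorem 10 (Sobolev kernels).** *For $\tau\ge1$,*
$$\inf_{\mathcal P(\tau)}\operatorname{Tr}T_0\asymp\tau^{1-2s/d},\qquad\inf_{\mathcal P(\tau)}\ \sup_{A\in K_0}\|A\|_2\asymp\tau^{-s/d}.$$
*A single process attains both orders. Both lower bounds also hold for $T_\eta$ and $K_\eta$, uniformly in $\eta$.*

**Proof of the lower bounds.** We use bump functions, following Bakhvalov (1959). Fix a smooth nonzero $f\ge0$ supported in $(0,1)^d$. Let $q=\lceil(\kappa_0\tau)^{1/d}\rceil$ and $f_i(x)=f(qx-i)$ for $i\in\{0,\dots,q-1\}^d$. The nonnegative sequence $f_i(X_t)$ has $V\asymp q^{-d}$ and $V/m^2\ge q^d$. By (3), its limiting variance is $\gtrsim q^{-d}$.

Define $Ua=\mathbf 1\otimes\sum_ia_if_i$ for $a\in\mathbb R^{q^d}$, where $\mathbf 1\in\mathscr H$ is the constant function. Then $\|U\|^2\lesssim q^{2s-d}$, by scaling for integer $s$ and by interpolation otherwise. The diagonal entries of $U^*T_\eta U$ are the limiting variances just considered. Hence
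$$\|U\|^2\,\|T_\eta\|\gtrsim q^{-d},\qquad\|U\|^2\operatorname{Tr}T_\eta\gtrsim1.$$
This gives $\|T_\eta\|\gtrsim\tau^{-2s/d}$ and $\operatorname{Tr}T_\eta\gtrsim\tau^{1-2s/d}$. $\blacksquare$

The upper bounds are proved in Appendix A.3.

## 6. Conclusion

The sum of the strong mixing coefficients, which controls how much dependence can increase the estimation error, also controls how much it can decrease it. In the settings of Sections 4 and 5, no process does essentially better than independent repetitions of a randomized quadrature rule with $O(M)$ points on average.

The numerical constants have not been optimized. Our matching constructions concern lag zero, and whether the lower bounds of Theorem 10 are attained at positive lags remains open.

## Appendix A. Proofs

### A.1 Proof of Lemma 3

Partition $\mathbb Z$ by a stationary renewal process with spacings distributed as $\ell$. Fill each block of length $l$ with an independent copy of $(Y_{l,1},\dots,Y_{l,l})$. The resulting process is stationary, and the claims about $C(0)$ and the marginal law follow by averaging over the position in a block.

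Given the partition, the sums of $\xi_t$ over complete blocks are independent and centered. The expected number of complete blocks of length $l$ in $[1,n]$ is $(n-l+1)_+\mathbb P(\ell=l)/\mathbb E\ell$. The incomplete blocks at the two ends contribute $O(1)$ in $L^2$. This gives the formula for $T_0$.

Let $a_t$ be the position of $t$ in its block, capped at $L$. This is a Markov chain on $\{1,\dots,L\}$. From any state, it is at $L$ after $L$ steps with probability at least $(1-1/L)^L\ge1/4$. By Doeblin's argument, its mixing coefficients are at most $(3/4)^{\lfloor t/L\rfloor}$.

Except with probability $O(e^{-t/(3L)})$, both $(0,t/3]$ and $(2t/3,t]$ contain the start of a block. In that case, $(X_s)_{s\le0}$ and $(X_s)_{s\ge t}$ are independent given the chain. Their conditional laws are determined by $(a_s)_{s\le t/3}$ and $(a_s)_{s>2t/3}$, respectively. Thus $\alpha(t)=O((3/4)^{t/(3L)})$ with an absolute constant, and $M\le\kappa L$. $\blacksquare$

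### A.2 Proof of Proposition 7

(a) Let $E=\{0,1\}$ and $k(x,y)=xy$. Take independent Bernoulli variables $B_t$ with small mean $p$, and an integer $L$ with $p^{-2/3}\le L\le1/(2p)$. Set
$$X_t=B_t\prod_{s=1}^L(1-B_{t-s}).$$
Then $V=m=p(1-p)^L\in[p/2,p]$. The process is $L$-dependent, and $X_0X_t=0$ for $1\le t\le L$. Hence $\operatorname{Tr}T_0=m-(2L+1)m^2$.

Replacing $B_t$ by zero for $t\le0$ makes $(X_t)_{t\ge1}$ independent of the past. It changes this sequence only if both $(-L,0]$ and $[1,L]$ contain a success. Thus $\alpha(1)\le(Lp)^2$, and
$$M\le1+L^3p^2\le8L^3m^2.$$
It follows that $(MV^2m^2)^{1/3}\le2Lm^2$, which proves the inequality. Finally, $Mm^2/V\le8(Lp)^3$ can be made arbitrarily small.

(b) Let $E=\{1,\dots,D\}$ and $k(x,y)=\mathbf 1\{x=y\}$, and choose $\sqrt D\le L\le D/100$. Start a new block at each time independently with probability $1/L$. Call a block *short* if its length is at most $D/2$. Fill the blocks independently by uniform sampling, without replacement in short blocks and with replacement in the others. Then $V=1$ and $m^2=1/D$.

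The length $l_0$ of the block containing $0$ satisfies $\mathbb El_0=2L-1$ and $\mathbb El_0^2\le6L^2$. Therefore
$$\operatorname{Tr}T_0=1-\frac1D-\frac1D\,\mathbb E[l_0-1;\ l_0\le D/2]\le1-\frac LD.$$

Let $A$ and $B$ be events determined by the times $\le0$ and $\ge t$. Given the partition, they are independent unless $0$ and $t$ lie in the same short block. Two uniformly chosen disjoint $l$-subsets of $E$ have maximal correlation $l/(D-l)$, by the spectrum of the Kneser graph (Lovász, 1979). The two parts of the block can be sampled separately from two such subsets with $l=l_0$. The conditional covariance is thus at most $(2l_0/D)\mathbf 1\{l_0>t\}$ in absolute value.

The conditional probability of $A$ depends only on the block starts up to time $0$ and on whether the block of $0$ is short. The analogous statement holds for $B$. In both probabilities, declare the relevant block short whenever it contains $t'=\lfloor t/2\rfloor$. The modified probabilities depend on the block starts at times $\le t'$ and $>t'$, respectively, so they are independent. They differ from the original ones only if the block of $t'$ is not short and has length at least $t/2$. Hence
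$$\alpha(t)\le\frac2D\,\mathbb E[l_0;\,l_0>t]+2\,\mathbb P(l_0>D/2,\ l_0\ge t/2)\le\frac6D\,\mathbb E[l_0;\,l_0\ge t/2].$$
Summing gives $M\le1+12\,\mathbb El_0^2/D\le73L^2/D$. Thus $m\sqrt M\le9L/D$, which proves the inequality, and $L/D$ can be made arbitrarily small. $\blacksquare$

### A.3 Proof of the Upper Bounds in Theorem 10

For bounded $\tau$, an independent sequence suffices. For large $\tau$, we use stratified rules with local polynomial exactness, in the spirit of Haber (1969). All weights must be equal.

*A local rule.* By Seymour and Zaslavsky (1984), for every sufficiently large $u$ there are $u$ points on the sphere $S^2$ whose average integrates all polynomials of degree at most $\lceil s\rceil$ exactly. Rotate these points uniformly at random and take their first coordinates. By Archimedes' theorem, this gives $u$ points, each uniform on $[-1,1]$, whose average is exact up to the same degree.

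Products of independent copies give such rules on any box, with $u^d$ and with $(u+1)^d$ points. These numbers are coprime, so unions give rules of every size $r\ge r_0$, where $r_0$ depends only on $s$ and $d$.

*Stratification.* Assign $l\ge r_0$ points to the unit cube. Whenever a box has $r\ge2r_0$ points, divide its longest side and its points in the ratio $\lfloor r/2\rfloor:\lceil r/2\rceil$. The ratio of any two sides stays at most $3$. We end with boxes $B$ having $r_B\in[r_0,2r_0)$ points, volume $r_B/l$ and diameter $\lesssim l^{-1/d}$.

Use independent local rules in these boxes and list all points in random order. Each $Y_{l,i}$ is then uniform on $E$. For any polynomials $P_B$ of degree at most $\lceil s\rceil$, exactness and independence give
$$\operatorname{Var}\Big(\sum_if(Y_{l,i})\Big)\le2r_0\,l\sum_B\int_B(f-P_B)^2.$$
Choose either $P_B=0$ or the approximations given by the Bramble–Hilbert lemma (see Dupont and Scott, 1980, for fractional $s$). This yields
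$$\frac1l\operatorname{Var}\Big(\sum_if(Y_{l,i})\Big)\lesssim\min\big\{\|f\|_{L^2}^2,\ l^{-2s/d}\|f\|_{H^s}^2\big\}.\tag{8}$$

*The limiting covariance.* For a Hilbert–Schmidt operator $A$, the function $f_A(x)=\langle A,\varphi(x)\otimes\varphi(x)\rangle$ lies in the reproducing kernel Hilbert space of $k^2$, with norm at most $\|A\|_2$. This space embeds continuously in $H^s$. Indeed, by norm equivalence and the Schur product theorem it suffices to consider the Matérn kernel, whose Fourier transform $g(\omega)=(1+|\omega|^2)^{-s}$ satisfies $g*g\lesssim g$.

Apply Lemma 3 with $L=\lfloor\tau/\kappa\rfloor$. By (8),
$$\langle T_0A,A\rangle\lesssim\min\big\{\|f_A\|_{L^2}^2,\ \tau^{-2s/d}\|A\|_2^2\big\}.$$
The embedding $H^s\to L^2$ has singular values of order $j^{-s/d}$. By the min–max principle, the $j$th eigenvalue of $T_0$ is therefore $\lesssim\max(j,\tau)^{-2s/d}$. Hence $\|T_0\|\lesssim\tau^{-2s/d}$ and $\operatorname{Tr}T_0\lesssim\tau^{1-2s/d}$. $\blacksquare$
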